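# Inapproximability of the Budgeted Bandit Problem with Unit Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the budgeted Bayesian multi-armed bandit, also called the coins problem. A decision maker flips independent coins with known priors a fixed number of times and then selects one coin, with the aim of minimizing the expected simple regret. Madani, Lizotte, and Greiner (2004) asked whether an efficient policy can come within a constant factor of the optimal regret, and whether the problem is NP-hard when all flips cost the same. We answer both questions.

With unit costs and priors supported on at most three points, the optimal regret is NP-hard to approximate within a factor $2^{N^{1-\alpha}}$, where $N$ is the input length and $\alpha>0$ is arbitrary. A polynomial factor remains hard when the policy may exceed the budget by one percent, and this also holds for the probability of misidentification. For Gaussian rewards, the factor $2^{N^{1-\alpha}}$ remains hard with 25 percent more samples. It also follows that the expected value of the selected coin has no fully polynomial approximation scheme unless P = NP.

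## 1. Introduction

Selecting the best of several alternatives from a limited number of noisy observations is a classical problem in statistics (Bechhofer, 1954). When the unknown means have independent priors, it is a finite-horizon dynamic program over posterior beliefs. The number of beliefs grows exponentially with the number of arms, so applications rely on heuristics such as the knowledge gradient (Frazier et al., 2008).

Madani et al. (2004a) formulated the computational question for Bernoulli arms and also presented it as an open problem at COLT (Madani et al., 2004b). They proved NP-hardness by encoding a knapsack instance in the costs of the flips, and left the unit-cost case open. They also asked for an efficient policy whose regret is within a constant factor of the optimum on every instance, after showing that round-robin, random, and bounded look-ahead policies fail this test.

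Later guarantees concern other objectives or other regimes. The expected *value* of the selected arm can be approximated within a constant factor (Guha and Munagala, 2007). Guha (2026) obtains a factor of $0.43$ and still records the complexity of the unit-cost case as open. Such bounds do not control the regret multiplicatively, since the regret may be a tiny fraction of the value. Komiyama et al. (2024) attain the optimal regret up to a constant, for a fixed regular prior as the budget grows.

On the negative side, Goel et al. (2010) rule out polynomial approximation factors for choosing, non-adaptively, a set of random variables with a small expected minimum. Fu et al. (2023) prove that Pandora's box with nonobligatory inspection is NP-hard, although its value admits an approximation scheme.

Our contribution is to show that the regret cannot be approximated. Specifically,

1. we prove hardness within $2^{N^{1-\alpha}}$ for unit-cost coins with three-point priors;
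2. we prove that polynomial hardness survives a proportional increase of the budget, for both the simple regret and the misidentification probability;
3. and we deduce that the unit-cost problem is strongly NP-hard, even for the value objective.

The main obstacle is adaptivity. The arms are independent and the decision maker (DM) may revise her plan after every flip, so it is not obvious how to make her commit to a combinatorial choice. We do this through rare events. Almost always, every arm that she searches is worthless. The regret is dominated by the event that two particular arms are good and take a long time to tell apart. She must find such a pair early enough to leave time for the comparison, and until she meets one of its members she receives no guidance.

As an example, place the arms on the vertices of a graph, and suppose that only adjacent arms can be hard to tell apart. To meet every difficult pair early, the DM has to begin by pulling a vertex cover. Most of the work below goes into creating such constraints from coin flips, where a single number determines both the value of an arm and the information that it provides.

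## 2. Budgeted Bayesian Multi-armed Bandit

### 2.1. Problem

An instance consists of $K$ arms and a budget $B$. The means $\mu_1,\dots,\mu_K$ are drawn independently from known priors with finite support. Given $\mu_a$, the pulls of arm $a$ return independent $\mathrm{Bernoulli}(\mu_a)$ rewards. We also refer to arms as coins, pulls as flips, and a reward of one as a head. Gaussian rewards are treated in §5.

**Policy.** A policy $\pi$ pulls arms adaptively, each pull using one unit of budget, and then selects an arm $\hat a$. Its regret is
$$
r(\pi)\triangleq \mathbb E\Big[\max_a\mu_a-\mu_{\hat a}\Big].
$$
We write $r^*(B)$ for the minimum regret of a policy that makes at most $B$ pulls. Where stated, the same notation is used for the misidentification probability $\mathbb P[\mu_{\hat a}<\max_a\mu_a]$.

**Encoding.** The atoms and probabilities of the priors are rational numbers written in binary, and the budget is written in unary. The total length is $N$. A policy is *efficient* if it computes each decision from the instance and the history in time polynomial in $N$.

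### 2.2. Approximation

We allow a factor $F$ in the regret and a factor $\beta\ge1$ in the budget.

**Definition 1.** A class of instances is *$(F,\beta)$-hard* if both of the following hold.

1. It is NP-hard to compute a number between $r^*(\lfloor\beta B\rfloor)$ and $F\,r^*(B)$.
2. If an efficient policy makes at most $\beta B$ pulls and has regret at most $F\,r^*(B)$ on every instance, then NP = RP. If this policy is deterministic and the rewards are Bernoulli, then P = NP.

The question of Madani et al. concerns constant $F$ and $\beta=1$.

## 3. Hidden Pairs

Both of our constructions consist of groups of arms whose means are zero with overwhelming probability. We call such an arm *active* if its mean is not zero. An active arm is either an *anchor* or a *rival*. A rival has two possible means, and the DM needs to learn which one is correct only when an anchor lies between them.

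**The null run.** The *null run* of a policy is the sequence of pulls that it makes when every pull is answered from the reward distribution with mean zero. For coins, every answer is a tail. The null run of an efficient policy can be generated in polynomial time, and we will read the solution of an NP-hard problem from it.

### 3.1. Construction from Scheduling

Consider $n$ jobs on one machine, with positive integer processing times $p_j$, due dates $d_j$, and deadlines $\bar d_j$. A job is *tardy* if it finishes after its due date. Deciding whether some order meets all deadlines with at most $W$ tardy jobs is NP-hard, even when the numbers are written in unary (Yuan, 2017).

Let $\Pi\triangleq\sum_{j\le n}p_j$. We may assume that $p_j\le d_j\le\bar d_j\le\Pi$ and $0\le W\le n$. Indeed, larger dates can be truncated, and a job with $\bar d_j<p_j$ makes the instance infeasible. A job with $d_j<p_j$ is always tardy, so we can raise its due date to its deadline and lower $W$ by one.

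**Groups.** Add a dummy job $n+1$ with $p_{n+1}=1$, and set $S\triangleq n+2$ and $P\triangleq S(\Pi+1)$. Every job $j\le n+1$ has a rival group $R_j$ of $Sp_j$ coins and an anchor group $A'_j$ of $P$ coins. Every job $j\le n$ has a second anchor group $A_j$ that contains a single coin. There is also one *safe* coin, which belongs to no group. With $K$ the total number of coins, the budget is $B\triangleq12K$.

Each anchor group forms a *pair* with the rival group of its job, and has a *slack*:
$$
\sigma(A_j)\triangleq S(d_j-p_j)+S-1,\qquad \sigma(A'_j)\triangleq S(\bar d_j-p_j)+S-1\qquad(j\le n),
$$
$$
\sigma(A'_{n+1})\triangleq S\Pi+W .
$$
All slacks are smaller than $P$. For a pair $(A,R)$, let $D_A\triangleq\sigma(A)+|A|+|R|$, so that $D_A\le3P\le K$.

**Definition 2.** A group is *exhausted* once each of its coins has been flipped. A sequence of flips *clears* the pair $(A,R)$ if one of these two groups becomes exhausted and, at the first time this happens, at most $\sigma(A)$ flips have been made outside $A\cup R$.

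**Lemma 1.** *If some sequence of flips clears every pair, then the scheduling instance is feasible.*

Roughly speaking, the pair $(A'_j,R_j)$ enforces the deadline of job $j$. The pair $(A_j,R_j)$ lets the DM escape its due date at the price of one flip, and the dummy job limits the number of these flips to $W$.

**Priors.** Let $z\triangleq2^{-\Lambda}\le1/(4B)$, where the integer $\Lambda$ is chosen later. Set $Q\triangleq2(n+1)B$ and $\tau\triangleq10Q$. For a job $j$ and an anchor group $A$ of that job, define
$$
h_j\triangleq5Q+j,\qquad \ell_j\triangleq6Q-jB,
$$
$$
u_A\triangleq4Q+(j-1)B+D_A-1,\qquad x_A\triangleq Q-j-(j-1)B-D_A .
$$
The priors are given in Table 1. All remaining probability is placed on zero.

| Coin | Mean | Probability |
|---|---|---|
| Safe coin | $z$ | $1$ |
| Coin in an anchor group $A$ | $1-z^{x_A}$ | $z^{u_A}$ |
| Coin in $R_j$ (high) | $1$ | $z^{h_j}$ |
| Coin in $R_j$ (low) | $z$ | $z^{\ell_j}$ |

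*Table 1: Priors in the construction from scheduling.*

Since $j+D_A\le B$, the exponents satisfy
$$
u_A\ge4Q,\qquad h_j,\ell_j\ge5Q,\qquad x_A\ge Q/2. \tag{1}
$$
If $A$ belongs to job $j$, then
$$
u_A+h_j+x_A=\tau-1,\qquad u_A+\ell_j+(B-D_A)=\tau-1. \tag{2}
$$
If $A$ belongs to another job $i$, then
$$
u_A+h_j+x_A\ge\tau\quad(i<j),\qquad u_A+\ell_j\ge\tau\quad(i>j). \tag{3}
$$

The target regret is of order $z^\tau$. By (3), an anchor and a rival from different jobs can be ranked without further flips. By (2), when they come from the same job, selecting the anchor outright is too costly. So is selecting the rival after only $B-D_A$ heads.

### 3.2. Construction from Vertex Cover

For every $\alpha>0$, it is NP-hard to distinguish $n$-vertex graphs that have an independent set of size $(1-1/\sqrt2-\alpha)n$ from those whose independent sets all have size at most $\alpha n$ (Khot et al., 2017; Dinur et al., 2018; Khot et al., 2023). Put $k\triangleq\lfloor0.708n\rfloor$ and $k'\triangleq\lfloor0.999n\rfloor$. It is then NP-hard to distinguish graphs with a vertex cover of size at most $k$ from graphs with no vertex cover of size at most $k'$.

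By taking disjoint copies, we may assume that $n$ is large and that all degrees are at most $\sqrt n$. Asymptotic notation for this construction refers to $n\to\infty$ and is uniform over graphs.

**Groups and priors.** The parameters are a constant integer $L\ge1$, integers $m\ge1$ and $\lambda\ge1000\ln n$, and positive rationals $\epsilon$ and $\delta$. Each vertex has a group of $m$ arms, and
$$
K\triangleq nm,\qquad B\triangleq LK+2m,\qquad \rho\triangleq\lambda/K .
$$
Number the edges $e=1,2,\dots$, and give edge $e$ a *level* $v_e$. The intervals $[v_e-\delta,v_e+\delta]$ are disjoint and lie in $(0,H]$ for some $H$. For each edge, designate one endpoint as its anchor endpoint and the other as its rival endpoint.

- Each arm at the anchor endpoint of $e$ has mean $v_e$ with probability $\epsilon^2/m$.
- Each arm at the rival endpoint of $e$ has each of the means $v_e\pm\delta$ with probability $\epsilon^3/m$.

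All remaining probability is placed on zero. Rivals are rarer than anchors so that a comparison between two rivals of the same group has negligible probability.

**Definition 3.** The parameters are *admissible* if, for some set of rewards called *signals*, the following hold.

- **(A1)** A pull of an inactive arm is a signal with probability at most $\epsilon^6/B$. A pull of an active arm fails to be a signal with probability at most $q$, where $qe^\lambda\le1/2$ and $q^L=O(\epsilon^6)$.
- **(A2)** The level of an active arm can be identified from $m$ pulls with error probability at most $\epsilon^6$.
- **(A3)** Uniformly over $e$ and $0\le s\le2B$, some test between the means $v_e\pm\delta$ based on $s$ pulls has both error probabilities at most $\exp(-\rho s+o(\lambda))$. For every test, the two error probabilities sum to at least $\exp(-\rho s-o(\lambda))$.
- **(A4)** $n^6\epsilon H/\delta\le e^{-L\lambda}$.

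**Lemma 2.** *For Bernoulli rewards and large $n$, the following parameters are admissible, with $H=1$:*
$$
L=12,\qquad\lambda=1000\lceil\log_2n\rceil,\qquad\eta=2^{-18\lambda},\qquad\epsilon=\eta^2,
$$
$$
v_e=1-\eta\Big(1+\frac e{n^3}\Big),\qquad\delta=\frac\eta{n^4},\qquad m=\frac{2\lambda n^7}\eta .
$$
*Moreover, $1/\eta\le B\le \exp(12.5\lambda)$, so the instance has size polynomial in $n$.*

## 4. Analysis

We begin with the construction of §3.1.

**Proposition 1 (Regret gap for scheduling).**

*(i) If the scheduling instance is feasible, then $r^*(B)\le26K^3z^\tau$.*

*(ii) Let $\pi$ make at most $B$ flips, and let $f$ be the probability that its null run fails to clear some pair. Then $r(\pi)\ge f\,z^{\tau-1}/8$.*

The two bounds differ by a factor of $2^\Lambda/O(K^3)$, whereas the input length is $O(K^3\Lambda)$. Taking $\Lambda$ to be a large power of $K$ gives our main result.

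**Theorem 1 (Inapproximability).** *For every $\alpha>0$, the simple regret of unit-cost coins whose priors have at most three atoms is $(2^{N^{1-\alpha}},1)$-hard.*

The exponent cannot be made superpolynomial on instances with $r^*(B)>0$. The optimal regret is a rational number of polynomial bit length, so on such instances every policy is within $2^{\mathrm{poly}(N)}$ of it.

The proof of Theorem 1 turns on a single flip and uses exponentially small probabilities. The construction of §3.2 shows that neither feature is needed for hardness. Let $\Delta\triangleq\delta$ for the simple regret and $\Delta\triangleq1$ for the misidentification probability, and define
$$
r_0\triangleq\epsilon^5\Delta\exp\big(-\lambda(L-k/n)\big),\qquad g\triangleq0.29-(\beta-1)B/K .
$$

**Proposition 2 (Regret gap for vertex cover).** *Suppose that the parameters are admissible, $1\le\beta\le2$, and $n$ is large. The following hold for either loss.*

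*(i) If the graph has a vertex cover of size at most $k$, then $r^*(B)\le r_0\exp(0.003\lambda)$.*

*(ii) Let $\pi$ make at most $\beta B$ pulls. From its null run one can compute, in polynomial time, a set $U$ of at most $k'$ vertices such that*
$$
r(\pi)\ge\mathbb P[U\text{ is not a vertex cover}]\cdot r_0\exp\big((g-0.003)\lambda\big).
$$

The proof of part (ii), given in §B.3, uses an information relaxation (Brown et al., 2010). We tell the DM which two arms are active and show her a fixed number of the rival's rewards in advance. Revealing finitely many future rewards in place of the parameter is the finite-horizon relaxation of Min et al. (2019). Here the number of rewards is the budget less the pulls that the null run has spent elsewhere. The DM thus still pays for her search, and the bound matches part (i) in the exponent.

**Theorem 2 (Hardness with a larger budget).** *For unit-cost coins, both the simple regret and the misidentification probability are $(B^{1/100},1.01)$-hard. This holds even when all numerators and denominators in the input are bounded by a polynomial in $B$.*

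**Corollary 1.** *For unit-cost coins, computing the optimal regret is strongly NP-hard, and computing the first flip of an optimal policy is NP-hard under Turing reductions. Unless P = NP, the optimal value $\max_\pi\mathbb E[\mu_{\hat a}]$ has no fully polynomial approximation scheme.*

## 5. Extensions

**Gaussian rewards.** Proposition 2 uses the reward distribution only through Definition 3. The factor in Theorem 2 is polynomial because an active coin must show tails often enough to be compared with another, and a tail lets it pass for an inactive coin. Gaussian arms have no such limitation. Suppose that a pull of arm $a$ returns a draw from $\mathcal N(\mu_a,1)$, of which an efficient policy reads polynomially many bits.

**Theorem 3 (Gaussian rewards).** *For every $\alpha>0$, with unit-variance Gaussian rewards and finitely supported priors, both the simple regret and the misidentification probability are $(2^{N^{1-\alpha}},5/4)$-hard.*

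**Restricted priors.** Our priors have several modes and differ across arms. The results therefore do not cover identical priors or unimodal priors such as the Beta family, which Madani et al. (2004a) also discuss. We also do not know whether Theorem 1 holds for two-point priors.

## 6. Conclusion

**Contribution to budgeted learning.** Unless NP = RP, no efficient policy for the coins problem has a constant regret ratio, and the problem is strongly NP-hard with unit costs. The value and the regret have the same optimal policies, yet the former can be approximated within a constant and the latter not even within $2^{N^{1-\alpha}}$. A constant-factor guarantee on the regret must therefore restrict the priors, tolerate an additive error, or enlarge the budget by more than a fixed percentage.

**Contribution to the complexity of adaptive experiments.** The reductions use neither correlation between arms nor unequal costs. They rely on the fact that a policy must search before it knows which rare event has occurred, while a hard budget limits what it can do afterward. The same mechanism may apply to other sequential problems whose loss is dominated by rare events.

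## A. Proofs for §3

### A.1. Proof of Lemma 1

For $j\le n+1$, let $t_j$ be the first time at which $R_j$ or $A'_j$ is exhausted. These times are distinct because the groups are disjoint. Order the jobs by $t_j$, and let $s_j\triangleq\sum_{i:t_i<t_j}p_i$ be the resulting start times.

**Deadlines.** Suppose that $t_i<t_j$. The group exhausted at $t_i$ cannot be $A'_i$, since that would put $P>\sigma(A'_j)$ flips outside $A'_j\cup R_j$ before $t_j$. It is therefore $R_i$. Hence at least $Ss_j$ flips go to other rival groups before $t_j$, and $Ss_j\le\sigma(A'_j)$.

For $j\le n$, integrality gives $s_j+p_j\le\bar d_j\le\Pi$. The last job in the order finishes at time $\Pi+1$, so it is the dummy job. The original jobs thus meet their deadlines.

**Tardy jobs.** If job $j\le n$ is tardy, then $Ss_j\ge S(d_j-p_j+1)>\sigma(A_j)$. Since $(A_j,R_j)$ is cleared, one of these groups is exhausted strictly before $t_j$. By the definition of $t_j$, it is $A_j$.

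Before $t_{n+1}$, the sequence has therefore flipped all $S\Pi$ coins of $R_1,\dots,R_n$ and one further coin for each tardy job. As $\sigma(A'_{n+1})=S\Pi+W$, at most $W$ jobs are tardy. ∎

### A.2. Proof of Lemma 2

We have $K=2\lambda n^8/\eta$, and hence $\rho=\eta/(2n^8)=\delta^2/(2\eta)$. There are at most $n^2/2$ edges, so every active coin has tail probability $\eta(1+O(1/n))\le2\eta$. The levels are $\eta/n^3$ apart, which exceeds $2\delta$. We also use $n\le \exp(\lambda/1000)$ and $12.47<18\ln2<12.48$.

**(A1).** Let a signal be a head. An inactive coin never signals. With $q=2\eta$, we have $qe^\lambda\le1/2$ and $q^{12}=2^{12}\epsilon^6$.

**(A2).** Report the level nearest to the empirical mean. An error requires a deviation of at least $\eta/(2n^3)-\delta\ge\eta/(4n^3)$. By the multiplicative Chernoff bound for the number of tails, this has probability at most
$$
2\exp\Big(-\frac{m\,(\eta/(4n^3))^2}{6\eta}\Big)=2\exp(-\lambda n/48),
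$$
which is less than $\epsilon^6=2^{-216\lambda}$ for large $n$.

**(A3).** Let $\kappa_\pm$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Bernoulli}(v_e)\,\|\,\mathrm{Bernoulli}(v_e\pm\delta))$. By Taylor's theorem, for some $\xi$ between the two means,
$$
\kappa_\pm=\frac{\delta^2}{2\xi(1-\xi)}=\rho\,(1+O(1/n)).
$$
For $s\le2B$ we have $\rho s=O(\lambda)$, so $s\kappa_\pm=\rho s+o(\lambda)$. The test that compares the empirical mean with $v_e$ has error probabilities at most $\exp(-s\kappa_\pm)$, by the Chernoff–Hoeffding bound.

The lower bound is trivial for $s=0$. For $s\ge1$, let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of $s$ flips with means $v_e$ and $v_e\pm\delta$. Under $\mathbb P_0$, the variable $Y_\pm\triangleq\log(d\mathbb P_0/d\mathbb P_\pm)$ has mean $s\kappa_\pm$ and variance
$$
s\,v_e(1-v_e)\big(\operatorname{logit}v_e-\operatorname{logit}(v_e\pm\delta)\big)^2=2\rho s\,(1+O(1/n))\le4\rho s .
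$$
By Chebyshev's inequality, both inequalities $Y_\pm\le s\kappa_\pm+4\sqrt{\rho s}$ hold together with probability at least $1/2$. The error probabilities of any test thus sum to at least
$$
\sum_y\min\{\mathbb P_+(y),\mathbb P_-(y)\}=\mathbb E_0\big[\exp(-\max\{Y_+,Y_-\})\big]\ge\exp(-\rho s-o(\lambda)).
$$

**(A4) and size.** We have $n^6\epsilon/\delta=n^{10}\eta\le e^{-12\lambda}$. Finally, for large $n$,
$$
1/\eta\le B\le14K=28\lambda n^82^{18\lambda}\le \exp(12.5\lambda).\qquad∎
$$

## B. Proofs for §4

### B.1. Proof of Proposition 1

**Part (i): the policy.** Fix a feasible schedule with start times $s_j$, and append the dummy job. List the coins of all groups as follows: first the groups $A_j$ of the tardy jobs, then the rival groups in schedule order, and then the remaining groups.

The *search* goes through this list at most 12 times. It skips any coin that has already shown a head, and it stops as soon as two coins have shown heads. If the first head occurs in the first round, the part of the list not yet flipped is rearranged:

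- after a head in $R_j$, the coin of $A_j$ comes next (if it exists and is unflipped), followed by $A'_j$;
- after a head in an anchor group of job $j$, the unflipped coins of $R_j$ come next.

The search uses at most $B$ flips. Call a coin *found* if it has shown a head. The policy selects the safe coin if no coin is found, and the found coin if there is exactly one. Of two anchors it selects one with the larger mean, and of two rivals it selects either. If it finds an anchor in a group $A$ of job $i$ and a rival in $R_j$, it proceeds as follows.

- If $i<j$, it selects the anchor.
- If $i>j$, it selects the rival.
- If $i=j$ and the search used more than $D_A$ flips, it selects the anchor.
- If $i=j$ and the search used at most $D_A$ flips, it flips the rival $B-D_A$ more times. It selects the rival if all these flips are heads, and the anchor otherwise.

**Part (i): timing.** Suppose that the only active coins are a high rival in $R_j$ and an anchor in a group $A$ of the same job, and that the anchor's first flip is a head. We claim that the search uses at most $D_A$ flips. Both coins are found in the first round, so it suffices to show that at most $\sigma(A)$ flips fall outside $A\cup R_j$.

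If $A=A_j$ and $j$ is tardy, the anchor is found within the first $W$ flips and $R_j$ is searched next. There are then at most $W\le\sigma(A)$ outside flips.

In all other cases the rival is found first, after at most $W+Ss_j$ outside flips.

- If $A=A_j$, then $j$ is on time, and $W+Ss_j\le W+S(d_j-p_j)\le\sigma(A)$.
- If $A=A'_j$ with $j\le n$, at most one more flip goes to $A_j$, and $W+1+S(\bar d_j-p_j)\le\sigma(A)$.
- If $A=A'_{n+1}$, then $W+Ss_j=\sigma(A)$.

This proves the claim.

**Part (i): regret.** We first discard three events, using (1).

- Three or more coins are active with probability at most $(2Kz^{4Q})^3\le8K^3z^\tau$.
- Two rivals are active with probability at most $(2Kz^{5Q})^2=4K^2z^\tau$.
- Some active anchor shows 12 tails with probability at most $Kz^{4Q+12\cdot Q/2}=Kz^\tau$.

Outside these events, every active anchor is found.

If no anchor is active, there is no loss: a high rival is always found, and a low rival ties with the safe coin. There is also no loss if only anchors are active. If an anchor and a rival are active and the rival is not found, then it is low and the anchor is correctly selected.

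It remains to treat an anchor in a group $A$ of job $i$ and a rival in $R_j$, both found. Fix these two coins. Wrongly selecting the anchor loses $z^{x_A}$, and wrongly selecting the rival loses at most one.

- If $i<j$, the contribution to the regret is at most $z^{u_A+h_j+x_A}\le z^\tau$, by (3).
- If $i>j$, it is at most $z^{u_A+\ell_j}\le z^\tau$, by (3).
- If $i=j$ and the rival is high, a loss requires a search longer than $D_A$. By the claim, the anchor's first flip must be a tail. The contribution is at most $z^{u_A+h_j+2x_A}\le z^\tau$, by (2).
- If $i=j$ and the rival is low, a loss requires a head during the search and $B-D_A$ further heads. The contribution is at most $12z^{u_A+\ell_j+1+B-D_A}=12z^\tau$, by (2).

Summing over at most $K^2$ choices of the two coins gives
$$
r^*(B)\le(8K^3+4K^2+K+13K^2)z^\tau\le26K^3z^\tau .
$$

**Part (ii).** By conditioning on the random seed, it suffices to treat a deterministic policy whose null run fails to clear a pair $(A,R_j)$. Write $D=D_A$.

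We construct one history. Let $a$ be the coin whose first flip exhausts $A$, and let $b$ be the coin whose first flip exhausts $R_j$. Every flip of $a$ is answered with a head. The first $B-D$ flips of $b$ are answered with heads, and any later ones with tails. All other flips are answered with tails.

These answers are well defined, since each of the two coins is recognized when it is first flipped. If a group is never exhausted, we take as $a$ (or $b$) any of its coins that is never flipped. The sequence of flips agrees with the null run up to and including the first flip that exhausts one of the two groups.

Consider three configurations, in each of which no coin other than $a$ and $b$ is active.

| Configuration | $\mu_a$ | $\mu_b$ | Prior probability at least |
|---|---|---|---|
| High | $1-z^{x_A}$ | $1$ | $\frac12z^{u_A+h_j}$ |
| Low | $1-z^{x_A}$ | $z$ | $\frac12z^{u_A+\ell_j}$ |
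| Alone | $0$ | $z$ | $\frac12z^{\ell_j}$ |

The last column uses $2Kz\le1/2$. Since $(1-z)^B\ge1/2$, the history has probability at least $\frac12z^{B-D}$ under Low.

*Case 1: $b$ is flipped at most $B-D$ times.* The history then has probability at least $1/2$ under High. Selecting $b$ loses at least $1/2$ under Low, and selecting any other coin loses at least $z^{x_A}$ under High. By (2), either choice contributes at least $z^{\tau-1}/8$ to the regret.

*Case 2: $b$ is flipped more than $B-D$ times.* Then $R_j$ is exhausted. As the pair is not cleared, at least $\sigma(A)+1$ flips fall outside $A\cup R_j$. The number of flips in $A$ is therefore at most
$$
B-(\sigma(A)+1)-(|R_j|-1)-(B-D+1)=|A|-1 .
$$
Thus $a$ is never flipped, and the history has probability at least $\frac12z^{B-D}$ under Alone as well. Selecting $a$ loses $z$ under Alone, and selecting any other coin loses at least $1/2$ under Low. By (2) and $u_A\ge1$, either choice again contributes at least $z^{\tau-1}/8$. ∎

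### B.2. Proof of Theorem 1

The scheduling instance is written in unary, so $K$ is polynomial in its size. All exponents in Table 1 are $O(K^2)$, and hence $N=O(K^3\Lambda)$. Let $F=2^{N^{1-\alpha}}$ and $\Lambda=K^C$. For a sufficiently large constant $C=C(\alpha)$, we have $2^\Lambda\ge416K^3F$.

On a feasible instance, Proposition 1(i) then gives
$$
F\,r^*(B)\le z^{\tau-1}/16 .
$$
On an infeasible instance, Lemma 1 shows that $f=1$ for every policy, so $r^*(B)\ge z^{\tau-1}/8$. This proves the first part of Definition 1.

Now suppose that an efficient policy has regret ratio at most $F$. Generate its null run, and accept if the run clears every pair. By Lemma 1, an infeasible instance is never accepted. On a feasible instance, Proposition 1(ii) gives $f\le1/2$. Hence NP = RP. For a deterministic policy $f\in\{0,1\}$, so $f=0$ and P = NP. ∎

### B.3. Proof of Proposition 2

The graph has at most $n^2/2$ edges. The expected number of active arms is therefore at most $n^2\epsilon^2$, which is at most $1/2$ by (A4). The expected number of rivals is at most $n^2\epsilon^3$. Under either objective, the loss never exceeds $\Delta H/\delta$.

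**Part (i): the policy.** Order the arms so that the groups of the cover come first, and proceed as follows.

1. Pull the arms cyclically for at most $L$ rounds, stopping at the first signal. If there is none, select any arm.
2. Go through the other arms, beginning with the groups adjacent to the vertex of the arm that signaled. Pull each until it has been pulled $L$ times in total, and stop at the first signal. If there is none, select the arm from Step 1.
3. Pull each of the two signaling arms $m$ more times and estimate their levels. If the estimates differ, select the arm with the higher one.
4. Otherwise both estimates equal some $v_e$. If exactly one of the two arms lies at the rival endpoint of $e$, spend the remaining budget on it and apply the test of (A3) to these new pulls. Select it if the test reports $v_e+\delta$, and select the other arm if not. In all other cases, select either arm.

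Steps 1–3 use at most $LK+2m=B$ pulls.

**Part (i): regret.** Call a run *regular* if all of the following hold:

- at most two arms are active, and at most one of them is a rival;
- no inactive arm signals in Steps 1–2;
- no active arm is pulled $L$ times in Steps 1–2 without a signal;
- the estimates in Step 3 are correct.

By (A1) and (A2), a run is irregular with probability at most
$$
(n^2\epsilon^2)^3+(n^2\epsilon^3)^2+\epsilon^6+2q^L+2\epsilon^6=O(n^6\epsilon^6).
$$
By (A4), such runs contribute $O(\epsilon^5\Delta e^{-L\lambda})=O(r_0)$ to the regret.

A regular run finds every active arm. It can incur a loss only in a *conflict*, meaning that the active arms are an anchor and a rival of the same edge. A conflict has probability at most $(n^2/2)\cdot\epsilon^2\cdot2\epsilon^3=n^2\epsilon^5$.

Condition on a vector of means that forms a conflict, and let $T$ be the number of pulls in Step 1. One of the two active arms belongs to the cover, so it is among the first $km$ arms. Hence $\mathbb P[T>km+iK]\le q^{i+1}$ for all $i\ge0$, and
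$$
\mathbb E[\exp(\rho T)]\le\exp(\rho km)\Big(1+\sum_{i\ge1}(qe^\lambda)^i\Big)\le2\exp(\lambda k/n).
$$

On a regular run, the second active arm lies in an adjacent group, so Step 2 takes at most $Lm\sqrt n$ pulls. Step 4 then has at least $LK-T-Lm\sqrt n$ pulls. Regularity is determined before Step 4, and $\rho Lm\sqrt n=o(\lambda)$. By (A3), the conditional probability of a regular run that ends in an error is at most
$$
\mathbb E\big[\exp(-L\lambda+\rho T+o(\lambda))\big]\le\exp\big(-\lambda(L-k/n)+o(\lambda)\big).
$$
Such an error loses $\Delta$. The total regret is thus at most $n^2r_0\exp(o(\lambda))$. Since $n^2\le\exp(0.002\lambda)$, part (i) follows.

**Part (ii).** Let $\omega$ consist of the policy's random seed and, for every arm, a sequence of independent rewards with mean zero. It determines the null run. We generate the actual experiment by drawing the means independently of $\omega$. Inactive arms take their rewards from $\omega$, and active arms take theirs from separate independent sequences.

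Let $t\triangleq(k'-1)m$. Call an arm *untouched* if it does not occur among the first $t$ pulls of the null run. Let $U$ be the set of vertices that have fewer than $m/n$ untouched arms. Then $|U|\,m(1-1/n)\le t$, and so $|U|\le k'$.

Fix $\omega$ for which $U$ misses an edge $e$. There are at least $(m/n)^2$ pairs $(a,b)$ of untouched arms with $a$ at the anchor endpoint of $e$ and $b$ at its rival endpoint. For such a pair, let $E^\pm_{ab}$ be the event that $\mu_a=v_e$, $\mu_b=v_e\pm\delta$, and all other arms are inactive. These events are disjoint, and each has probability at least $\epsilon^5/(2m^2)$.

On $E^\pm_{ab}$, the policy follows its null run for the first $t$ pulls, or until it stops. It therefore pulls $b$ at most $s\triangleq\lfloor\beta B\rfloor-t$ times.

Now reveal to the DM the pair $(a,b)$, the outcome $\omega$, all rewards of $a$, and the first $s$ rewards of $b$. This information determines the selection of $\pi$, and only the rewards of $b$ have a law that depends on the sign. Whether $\pi$ selects $b$ is thus a randomized test between $v_e\pm\delta$ based on $s$ pulls. Either kind of error loses at least $\Delta$.

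By (A3), the regret conditional on $\omega$ is at least
$$
\Big(\frac mn\Big)^2\frac{\epsilon^5}{2m^2}\,\Delta\exp(-\rho s-o(\lambda)).
$$
Since $B/K=L+2/n$ and $(k'-k)/n\ge0.29$ for large $n$,
$$
\rho s\le\lambda\Big(\frac{\beta B}K-\frac{k'-1}n\Big)\le\lambda\Big(L-\frac kn-g\Big)+o(\lambda).
$$
The conditional regret is therefore at least $n^{-2}r_0\exp(g\lambda-o(\lambda))$, which exceeds $r_0\exp((g-0.003)\lambda)$ for large $n$. Averaging over $\omega$ completes the proof. ∎

### B.4. Proof of Theorem 2

We first show that admissible instances of polynomial size are $(F,\beta)$-hard whenever
$$
F\le\exp\big((g-0.01)\lambda\big). \tag{4}
$$

If the graph has a cover of size at most $k$, then $F\,r^*(B)\le r_0\exp((g-0.007)\lambda)$. If it has no cover of size at most $k'$, then $U$ is never a cover, and $r^*(\lfloor\beta B\rfloor)\ge r_0\exp((g-0.003)\lambda)$. These bounds differ by a factor of at least $n^4$, so a rational threshold between them can be computed in polynomial time. This proves the first part of Definition 1.

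Given an efficient policy as in the second part, generate its null run and accept if $U$ is a vertex cover. A graph with no cover of size at most $k'$ is never accepted. A graph with a cover of size at most $k$ is rejected with probability at most $\exp(-0.004\lambda)\le n^{-4}$, by Proposition 2. For a deterministic policy and Bernoulli rewards the null run is deterministic, so this probability is zero.

Now take the parameters of Lemma 2 and $\beta=1.01$. Then $g=0.17-o(1)$ and $B^{1/100}\le\exp(0.125\lambda)$, so (4) holds. Since $n$, $m$, and $1/\eta$ are at most $B$, every numerator and denominator in the instance is $B^{O(1)}$. ∎

### B.5. Proof of Corollary 1

Strong NP-hardness follows from Theorem 2, because all numbers there are polynomially bounded.

The posterior after at most $B$ flips, together with the remaining budget, is again an instance of polynomial length. An oracle for the first optimal flip therefore generates the null run of an optimal policy in polynomial time. By §B.4, this decides the vertex cover problem.

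Finally, the optimal value equals $\mathbb E[\max_a\mu_a]-r^*(B)$ and is at most one. The first term can be computed exactly in polynomial time. The two bounds on the regret in §B.4 differ by at least $r_0\ge B^{-O(1)}$, so a fully polynomial approximation scheme for the value would distinguish them. ∎

## C. Proof for §5

### C.1. Proof of Theorem 3

For a constant integer $C\ge1$, use the construction of §3.2 with
$$
L=m=1,\qquad\delta=2n^C,\qquad\lambda=n\delta^2/2,\qquad\epsilon=2^{-2\lambda},\qquad H=n^2\lambda,
$$
and give the edges the levels $\lambda,2\lambda,3\lambda,\dots$. Then $K=n$, $B=n+2$, $\rho=\delta^2/2$, and $\delta\le\lambda/4$.

Let a signal be a reward above $\lambda/2$, and estimate a level by rounding one reward to the nearest multiple of $\lambda$. A false signal, a missed signal, or a wrong level requires noise of magnitude at least $\lambda/4$. This has probability at most $2\exp(-\lambda^2/32)$, which gives (A1) and (A2) for large $n$.

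The test that compares the mean of $s$ rewards with $v_e$ minimizes the sum of the two error probabilities, and each of them equals $\Phi(-\sqrt{2\rho s})$. For some absolute constant $c>0$ and all $y\ge0$,
$$
\frac{c}{1+y}\exp(-y^2/2)\le\Phi(-y)\le\exp(-y^2/2).
$$
Since $\rho s=O(\lambda)$, this gives (A3). Condition (A4) holds because $n^8\lambda\,2^{-2\lambda}\le e^{-\lambda}$ for large $n$.

With $\beta=5/4$ we have $g=0.04-o(1)$, so (4) allows $F=\exp(0.02\lambda)$. The input length is $N=O(n^2\lambda)$, and $\lambda=2n^{2C+1}$. Hence $F\ge2^{N^{1-\alpha}}$ when $C$ is sufficiently large.

The bits of the Gaussian rewards that the policy reads in its null run can be sampled in polynomial time, up to total variation distance $1/10$. The algorithm of §B.4 accepts only after verifying a vertex cover, so its error remains one-sided, and the argument there applies. ∎
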